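# ASYNCHRONOUS NONLINEAR MULTISPLITTING RELAXATION AT SINGULAR AND NONSMOOTH SOLUTIONS OF TAME DIAGONALLY DOMINANT SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The local convergence theory of the asynchronous nonlinear multisplitting AOR-Newton, -Chord and -Steffensen methods rests on linearization at a solution with nonsingular Jacobian. We remove both smoothness and nonsingularity for splittings which are continuous, tame (for instance semialgebraic) and diagonally dominant near an isolated solution, each equation being nondecreasing in its own unknown. Suppose that the dominance constant is $\rho<1$, and that the equations vanish along their own coordinate axes to finite positive orders, the least of which is $k$. Then, for relaxation parameters $0\le r<2k/(1+\rho)$ and $0<\omega<2k/(1+\rho)$, the AOR-Newton method converges from a full neighbourhood under every schedule, with an explicit geometric rate per cycle. For Lipschitz splittings the same holds for the AOR-Steffensen method. The bound on $\omega$ cannot be increased. For Lipschitz splittings we also prove convergence, without a rate, for short outward chord steps, and for $\rho=1$ in the off-diagonally antitone case. Under our assumptions Newton's method for the whole system may cycle arbitrarily close to the solution.

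## Introduction

Let the system of nonlinear equations

$$F(x)=0,\qquad F:\Omega\subset R^n\to R^n \tag{1.1}$$

have a solution $x^*$ in the open set $\Omega$. Following Frommer [2], cover $\{1,\dots,n\}$ by nonempty, possibly overlapping sets $J_1,\dots,J_\alpha$, and choose

(a) mappings $f^{(i)}:\Omega\times\Omega\to R^n$ with $f^{(i)}(x;x)=F(x)$;

(b) nonnegative matrices $E_i=\operatorname{diag}(e^{(i)}_1,\dots,e^{(i)}_n)$ with $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$.

The pairs $(f^{(i)},E_i)$ form a nonlinear multisplitting of $F$. We call $f^{(i)}(x;y)=F(y)$ the standard choice.

Memon, Chandio and Kazi [1] studied two asynchronous AOR methods built on this concept; see also Bai, Wang and Evans [3]. Method-I solves one scalar equation exactly for each unknown. Method-II replaces this solution by a single Newton, Chord or Steffensen step. The convergence theorems of [1] assume that the $f^{(i)}$ are continuously differentiable, that $F'(x^*)=D-B$ is an H-matrix with diagonal $D$, and that the splittings are compatible with its comparison matrix. The parameters must satisfy

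$$0\le r\le\omega,\qquad 0<\omega<\frac{2}{1+\varrho(|D|^{-1}|B|)}, \tag{1.2}$$

where $\varrho$ is the spectral radius. One step suffices because the two methods have the same linearization, an argument going back to Ortega and Rockoff [4].

We ask whether one step still suffices when the linearization is singular or does not exist. The divisor in Method-II may then jump or become arbitrarily small near $x^*$, and it is not even clear that the method is well defined.

For exact scalar solves there is a derivative-free theory of diagonal dominance, due to Moré [5] and, in the asynchronous case, Frommer [6]. It gives no control over a Newton step. For nonsmooth one-step methods, Chen [7] treats strongly monotone mappings, and Armijo, Bello-Cruz and Haeser [8] treat a class of piecewise linear systems. The semismooth Newton method [9] applies to locally Lipschitz tame mappings [10], but its theory needs invertible generalized Jacobians. At singular solutions, the theory of Newton's method gives convergence from starlike domains under conditions on higher derivatives [11, 12]. We know of no earlier theorem giving a full neighbourhood of convergence for one-step relaxation at solutions of arbitrary degeneracy.

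In this paper we obtain such a theorem. For the standard choice, we assume that near the isolated solution $x^*$ the mapping $F$ is continuous and tame and, for some $0<\rho\le1$,

$$F_m(x')\ge F_m(x)\quad\text{whenever}\quad x'_m-x_m\ge\rho\max_{j\ne m}|x'_j-x_j|. \tag{1.3}$$

For Lipschitz $F$, condition (1.3) says that $\sum_{j\ne m}|\partial_jF_m|\le\rho\,\partial_mF_m$ almost everywhere. Both sides may vanish.

We show that the parameter range is governed by the orders to which each $F_m$ vanishes along its own axis. If $k$ is the least order, the bound in (1.2) becomes $2k/(1+\rho)$. Theorem 1 gives a geometric rate when $\rho<1$ and the orders are finite and positive; there only the Steffensen program needs Lipschitz continuity. Theorem 2 treats Lipschitz systems. It admits infinite orders, short outward chords and, under a sign condition, $\rho=1$.

The factor $k$ extends Schröder's rule [13] for a multiple root of one equation. Comparing a function with its derivative by curve selection is standard in tame geometry, and is used for Newton's method in [10]. That it matters on which sides of a root the points of a secant lie is known for one semismooth equation [14]. Our additional observation is that a tame arc ends as a geodesic of the maximum norm. This allows (1.3) to compare a chord in a coordinate direction with a chord along the arc.

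## 2. One-Step Multisplitting Relaxation Methods

As in [1], a schedule consists of nonempty sets $J(p)\subset\{1,\dots,\alpha\}$ and integers $s_i(p)$, $p=0,1,2,\dots$, such that

(a) every $i$ belongs to infinitely many $J(p)$;

(b) $0\le s_i(p)\le p$;

(c) $s_i(p)\to\infty$ as $p\to\infty$.

**Method-II**

Let $x^0,\dots,x^p$ be known. Each processor $i\in J(p)$ puts $x=y=x^{s_i(p)}$ and runs through $m\in J_i$ in increasing order. With

$$\psi(t)=f^{(i)}_m(x;\,y_1,\dots,y_{m-1},t,y_{m+1},\dots,y_n),$$

it computes

$$\Delta=\frac{\psi(x_m)}{H},\qquad y_m:=x_m-r\Delta,\qquad x^{i,p}_m=x_m-\omega\Delta . \tag{2.1}$$

If $\psi(x_m)=0$, it takes $\Delta=0$. For $m\notin J_i$ it puts $x^{i,p}_m=x_m$. The next iterate is

$$x^{p+1}=\sum_{i\in J(p)}E_ix^{i,p}+\sum_{i\notin J(p)}E_ix^p. \tag{2.2}$$

The divisor $H$ determines the program.

(1) *Newton program:* $H=\psi'(x_m)$. Where $\psi$ is not differentiable, $H$ is any value in the closed interval between the one-sided derivatives, and $H=\infty$ gives $\Delta=0$.

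(2) *Chord program:* $H=(\psi(x_m+h)-\psi(x_m))/h$, where $h\neq0$ may change at every evaluation. We call $h$ *outward* if $h\,\psi(x_m)>0$.

(3) *Steffensen program:* the Chord program with the outward step $h=\psi(x_m)$.

Let $V$ be a positive diagonal matrix. Replacing $f^{(i)}(x;y)$ by $V^{-1}f^{(i)}(x^*+Vx;x^*+Vy)$ carries each program into itself. We therefore take $x^*=0$ and write $\|\cdot\|$ for the maximum norm. All results then hold for weighted maximum norms as well.

The function $\psi$ depends on the vector $z=(x,(y_j)_{j\in J_i,\,j<m})$. We write $\psi(t)=\varphi(t,z)$ and call $\varphi=\varphi^{(i)}_m$, $m\in J_i$, a *row function*. If $z(x)$ denotes $z$ with all $y_j=x_j$, then

$$F_m(x)=\varphi(x_m,z(x)),\qquad \|z(x)\|=\|x\|,\qquad\varphi(0,0)=0. \tag{2.3}$$

Our conditions concern all row functions, on closed cubes of a fixed radius about the origin.

**(A)** $\varphi$ is continuous and tame, in the sense of Section 3.

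**(B)** For a fixed $\rho\in(0,1]$, $\ \varphi(t',z')\ge\varphi(t,z)$ whenever $t'-t\ge\rho\|z'-z\|$.

**(L)** $\varphi$ is Lipschitz continuous with constant $L$.

Condition (L) is assumed only where stated. For the standard choice, (B) is (1.3).

To measure rates, we divide the schedule into cycles. Put $\nu_0=0$. Given $\nu_l$, let $p_l$ be the least integer such that $s_i(p)\ge\nu_l$ for all $i$ and all $p\ge p_l$. Note that $p_l\ge\nu_l$. Let $\nu_{l+1}$ be the least integer with

$$\bigcup_{p_l\le p<\nu_{l+1}}J(p)=\{1,\dots,\alpha\}.$$

For the synchronous schedule, $\nu_l=l$. Finally, put

$$\gamma=\max_m\prod_{i=1}^\alpha\bigl(1-e^{(i)}_m\bigr)\le e^{-1}.$$

If all weights are $0$ or $1$, then $\gamma=0$.

## 3. Preliminary Knowledge

A set or function is *tame* if it is definable in a fixed o-minimal expansion of the real field. One such structure contains all semialgebraic functions, all real analytic functions restricted to compact boxes, $\exp$, $\log$ and real powers. We use the following facts, for which see [15].

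(T1) Sets and functions defined from tame ones by first-order formulas are tame. This covers arithmetic operations, inequalities, maxima, compositions, inverses and derivatives.

(T2) A tame function on $(0,a)$ is, on some interval $(0,a')$, continuously differentiable and either constant or strictly monotone.

(T3) If $0$ lies in the closure of a tame set $S$, there is a continuous tame arc $(0,a)\to S$ which tends to $0$ with its parameter.

By (T2), a continuous nondecreasing tame function $\psi$ has one-sided derivatives in $[0,\infty]$, and they are the one-sided limits of $\psi'$.

The first lemma is a scalar form of Lemmas 1 and 2 of [1].

**Lemma 1:** Fix $m$. Suppose that $x^{i,p}_m\le b$ whenever $p\ge p'$, $i\in J(p)$ and $m\in J_i$. If the sets $J(p)$, $p'\le p<p''$, cover $\{1,\dots,\alpha\}$, then

$$(x^p_m-b)_+\le\gamma\,(x^{p'}_m-b)_+\qquad(p\ge p'').$$

Moreover $\limsup_p x^p_m\le b$. The same statements hold for $-x_m$.

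**Proof:** By (2.2),

$$(x^{p+1}_m-b)_+\le\Bigl(1-\sum_{i\in J(p)}e^{(i)}_m\Bigr)(x^p_m-b)_+\le\prod_{i\in J(p)}\bigl(1-e^{(i)}_m\bigr)\,(x^p_m-b)_+ .$$

This gives the first assertion. Repeating it over successive covering intervals gives the second. ∎

For a nonempty set $P\subset\{1,\dots,n\}$ and small $\eta>0$, define the face

$$\Phi(P,\eta)=\{x:\ \|x\|=\eta,\ \ x_m=\eta\text{ for all }m\in P\}.$$

**Lemma 2:** Assume (A) and (B).

(i) If $F_m=0$ on $\Phi(P,\eta)$ for every $m\in P$, then $\Phi(P,\eta)$ contains a solution of (1.1).

(ii) If the solution $0$ is isolated, every row function satisfies $s\,\varphi(s,0)>0$ for $s\ne0$.

**Proof:** By (B) and (2.3),

$$F_j(x)\ge0\ \text{ if }x_j=\|x\|,\qquad F_j(x)\le0\ \text{ if }x_j=-\|x\|. \tag{3.1}$$

Thus the Poincaré–Miranda theorem, applied to the components $F_j$, $j\notin P$, on the face, proves (i).

For (ii), (B) gives $\varphi(s,0)\ge0$ for $s>0$. Suppose $\varphi^{(i)}_m(s,0)=0$. For $0<\eta\le s/2$ and $x\in\Phi(\{m\},\eta)$, we have

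$$0\le F_m(x)=\varphi(\eta,z(x))\le\varphi(s,0)=0 .$$

By (i), there are solutions of every small norm $\eta$, a contradiction. The case $s<0$ is symmetric. ∎

Here and below, symmetry means the replacement of $\varphi(t,z)$ by $-\varphi(-t,-z)$. It preserves our conditions, the three programs and outwardness.

**Lemma 3:** Let $z(s)$ be a tame arc with $z(s)\to0$ as $s\downarrow0$. For all sufficiently small $0<s<s'$,

$$\|z(s')-z(s)\|=\|z(s')\|-\|z(s)\|.$$

**Proof:** The functions $\|z(s)\|\pm z_j(s)$ are tame, nonnegative and tend to $0$. By (T2) they are nondecreasing near $0$. Hence $|z_j(s')-z_j(s)|\le\|z(s')\|-\|z(s)\|$ for every $j$. The opposite inequality is the triangle inequality. ∎

**Lemma 4:** Let $G:(0,a)\to(0,\infty)$ be tame, with $G(s)\to0$ as $s\downarrow0$. Then

$$\operatorname{ord}G:=\lim_{s\downarrow0}\frac{\log G(s)}{\log s}=\lim_{s\downarrow0}\frac{sG'(s)}{G(s)}$$

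exists in $[0,\infty]$. Put

$$R(s,h)=\frac{s}{G(s)}\cdot\frac{G(s+h)-G(s)}{h}.$$

As $s,h\downarrow0$, the following hold.

(i) $\liminf R\ge\operatorname{ord}G$, provided that $G(s)/s$ is bounded near $0$ or that $h\le s^2$.

(ii) $\limsup R\le\operatorname{ord}G$, provided that $h\le G(s)$.

**Proof:** Near $0$, $G$ is increasing, and the functions $\lambda(s)=sG'(s)/G(s)$ and $q(s)=G(s)/s$ are monotone. So $\lambda$ has a limit in $[0,\infty]$, and l'Hôpital's rule identifies the two limits. By the mean value theorem,

$$R(s,h)=\lambda(\xi)\,\frac{q(\xi)}{q(s)}\qquad\text{for some }\xi\in(s,s+h).$$

For (i) we need $\liminf q(\xi)/q(s)\ge1$. If $q$ is bounded, it is nondecreasing or has a finite positive limit, and either alternative suffices. If $h\le s^2$, then $q(\xi)/q(s)\ge s/\xi\to1$.

For (ii) we may suppose that $\operatorname{ord}G$ is finite, so that $\lambda\le C$ near $0$. We need $\limsup q(\xi)/q(s)\le1$. This is clear if $q$ is nonincreasing or has a finite positive limit. In the remaining case $q\to0$, so $h/s\le q(s)\to0$, and

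$$q(\xi)/q(s)\le G(\xi)/G(s)\le(\xi/s)^C\to1 .\qquad∎$$

Assume (A) and (B), and let the solution $0$ be isolated. By Lemmas 2 and 4, each row function has two *multiplicities*

$$k^\pm=\lim_{s\downarrow0}\frac{\log|\varphi(\pm s,0)|}{\log s}.$$

Let $k_{\min}$ and $k_{\max}$ be the least and the greatest of these numbers over all row functions. Under (L) we have $k_{\min}\ge1$. If the row functions are semialgebraic, real analytic, or more generally subanalytic, Puiseux expansion gives $0<k_{\min}\le k_{\max}<\infty$ automatically [15].

## 4. Convergence Analysis under Strict Dominance

In Lemmas 5 and 6 we assume (A) and (B), with any $\rho\in(0,1]$, and that the solution $0$ is isolated. Write

$$d_\pm=t\pm\rho\|z\|,\qquad Q(t,z,h)=\frac{\varphi(t+h,z)-\varphi(t,z)}{h}.$$

Condition (B) gives, near the origin,

$$\varphi(d_-,0)\le\varphi(t,z)\le\varphi(d_+,0). \tag{4.1}$$

In particular, $d_->0$ implies $\varphi(t,z)>0$, which in turn implies $d_+>0$. The next lemma takes the place of linearization.

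**Lemma 5:** Let $\varphi$ be a row function with multiplicity $k^+$.

(i) If $0<\kappa<k^+$, there is $\delta>0$ such that

$$Q(t,z,h)\ge\kappa\,\varphi(t,z)/d_+$$

whenever $|t|,\|z\|<\delta$, $0<h<\delta$ and $\varphi(t,z)>0$, provided that (L) holds or that $h\le d_+^2$.

(ii) If $k^+<K<\infty$, there is $\delta>0$ such that

$$Q(t,z,h)\le K\,\varphi(t,z)/d_-$$

whenever $|t|,\|z\|<\delta$, $d_->0$ and $0<h\le\varphi(t,z)$.

**Proof:** (i) Suppose not. The triples $(t,z,h)$ which satisfy the side conditions and violate the inequality form a tame set with $0$ in its closure. Choose an arc in this set by (T3). Along it $d_+$ is positive and tends to $0$, so by (T2) we may take $s=d_+$ as the parameter. Thus $t(s)=s-\rho\|z(s)\|$.

Put $G(s)=\varphi(t(s),z(s))$. By (4.1), $0<G(s)\le\varphi(s,0)$, and so $\operatorname{ord}G\ge k^+$. Under (L) we also have $G(s)\le Ls$; otherwise $h(s)\le s^2$. For small $s$ and $h=h(s)$, Lemma 3 gives

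$$\bigl(t(s)+h\bigr)-t(s+h)=\rho\bigl(\|z(s+h)\|-\|z(s)\|\bigr)=\rho\,\|z(s+h)-z(s)\| .$$

Therefore (B) yields

$$\varphi(t(s)+h,z(s))\ge G(s+h).$$

Since the inequality in (i) fails along the arc, $R(s,h(s))<\kappa<\operatorname{ord}G$ for all small $s$. This contradicts Lemma 4(i).

(ii) Again suppose not. As $h\le\varphi(t,z)$ and $\varphi$ is continuous, the violating triples accumulate at $0$. Choose an arc of them, now with parameter $s=d_-$, so that $t(s)=s+\rho\|z(s)\|$. For $G$ defined as before, (4.1) gives $G(s)\ge\varphi(s,0)>0$. Hence $\operatorname{ord}G\le k^+$. By Lemma 3,

$$t(s+h)-\bigl(t(s)+h\bigr)=\rho\,\|z(s+h)-z(s)\| ,$$

and (B) yields $\varphi(t(s)+h,z(s))\le G(s+h)$. Consequently $R(s,h(s))>K>\operatorname{ord}G$, while $h(s)\le G(s)$. This contradicts Lemma 4(ii). ∎

**Lemma 6:** Let $0<\kappa<k_{\min}$, and assume (L) unless the Newton program is used. Let $K=\infty$; for the Newton and Steffensen programs any finite $K>k_{\max}$ is also allowed. Then there is $\delta>0$ with the following property. If $|t|,\|z\|\le M\le\delta$, and if in the Chord program the step is outward with $|h|\le\delta$, then the correction $\Delta$ at $(t,z)$ is well defined and

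$$\min_{k\in\{\kappa,K\}}\frac{t-\rho M}{k}\ \le\ \Delta\ \le\ \max_{k\in\{\kappa,K\}}\frac{t+\rho M}{k}, \tag{4.2}$$

where $1/\infty=0$.

**Proof:** There are finitely many row functions, so it suffices to treat one. We claim that, for small $\delta$,

$$H\ge\kappa\,\varphi/d_+\ \text{ if }\varphi>0,\qquad H\le K\varphi/d_-\ \text{ if }d_->0\text{ and }K<\infty. \tag{4.3}$$

For the Chord and Steffensen programs this is Lemma 5, because the Steffensen step satisfies $|h|\le L\delta$. For the Newton program, let $h\downarrow0$ in Lemma 5. This gives the bounds for $\psi'$ wherever it exists. The bounds are continuous in $t$ on the open sets $\{\varphi>0\}$ and $\{d_->0\}$. They therefore pass to both one-sided derivatives and to every value between them.

By (4.3) and its symmetric counterpart, $H>0$ whenever $\varphi\ne0$, so $\Delta$ is defined. Moreover,

$$0\le\Delta\le d_+/\kappa\ \text{ if }\varphi>0,\qquad d_-/\kappa\le\Delta\le0\ \text{ if }\varphi<0 .$$

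If $t>\rho M$, then $d_-\ge t-\rho M>0$, and $\Delta\ge(t-\rho M)/K$. If $t\le\rho M$, then either $\Delta\ge0$, or $\varphi<0$ and $\Delta\ge d_-/\kappa$. In both cases $\Delta\ge(t-\rho M)/\kappa$. This proves the left inequality in (4.2), and the right one follows by symmetry. ∎

**Theorem 1:** Let $x^*=0$ be an isolated solution of (1.1). Assume (A), (B) with $\rho<1$, and $0<k_{\min}\le k_{\max}<\infty$. Consider Method-II with the Newton program or, if (L) holds, with the Steffensen program. Suppose that

$$0\le r<\frac{2k_{\min}}{1+\rho},\qquad 0<\omega<\frac{2k_{\min}}{1+\rho}. \tag{4.4}$$

Then

$$\sigma:=\max_{k\in\{k_{\min},\,k_{\max}\}}\Bigl(\Bigl|1-\frac\omega k\Bigr|+\frac{\omega}{k}\,\rho\Bigr)<1. \tag{4.5}$$

For each $\sigma'\in(\sigma,1)$ there is $\delta>0$ such that, for every schedule and every $x^0$ with $\|x^0\|\le\delta$, the iterates are well defined and

$$\|x^p\|\le\bigl(\sigma'+(1-\sigma')\gamma\bigr)^l\,\|x^0\|\qquad(p\ge\nu_l,\ \ l=0,1,2,\dots). \tag{4.6}$$

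In particular, $x^p\to x^*$.

**Proof:** Put $\chi(\theta)=|1-\theta|+\rho\theta$. Then $\chi(0)=1$, and $\chi(\theta)<1$ for $0<\theta<2/(1+\rho)$. This proves (4.5). Choose $\kappa<k_{\min}$ and $K>k_{\max}$ so close to these numbers that

$$\chi(r/k)\le1,\qquad\chi(\omega/k)\le\sigma'\qquad(k=\kappa,K).$$

Take $\delta$ from Lemma 6. The rest of the argument has three parts.

**Part I:** If $i\in J(p)$ and $\|x^{s_i(p)}\|\le M\le\delta$, then the sweep of processor $i$ is well defined and $|x^{i,p}_m|\le\sigma'M$ for $m\in J_i$.

For $|t|,\|z\|\le M$ and $\theta\ge0$, (4.2) gives

$$\pm(t-\theta\Delta)\le\max_{k\in\{\kappa,K\}}\Bigl(\pm\Bigl(1-\frac\theta k\Bigr)t+\frac\theta k\,\rho M\Bigr)\le M\max_{k\in\{\kappa,K\}}\chi(\theta/k).$$

Taking $\theta=r$ and inducting along the sweep, we obtain $|y_m|\le M$ for all $m$. Hence $\|z\|\le M$ at every evaluation. Taking $\theta=\omega$ proves the assertion.

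**Part II:** All iterates are defined, and $\|x^p\|\le\|x^0\|$.

This follows by induction from Part I and $s_i(p)\le p$, since (2.2) is a convex combination in each component.

**Part III:** The estimate (4.6) holds.

Part II is the case $l=0$. Suppose that $\|x^p\|\le M\le\delta$ for $p\ge\nu_l$. For $p\ge p_l$ every vector read has norm at most $M$. By Part I, Lemma 1 applies to both signs, with $b=\sigma'M$, $p'=p_l$ and $p''=\nu_{l+1}$. Since $p_l\ge\nu_l$, it gives

$$\|x^p\|\le\sigma'M+\gamma(1-\sigma')M\qquad(p\ge\nu_{l+1}).$$

This completes the induction. ∎

## 5. Convergence Analysis under Weak Dominance

We now admit $\rho=1$, infinite multiplicities and the Chord program.

**Theorem 2:** Let $x^*=0$ be an isolated solution of (1.1), and assume (A), (B) and (L). If $\rho=1$, assume also that each row function is nonincreasing in every component of $z$. Let $r$ and $\omega$ satisfy (4.4); this is always so if $0\le r<1$ and $0<\omega<1$. Then there is $\delta>0$ such that, for every schedule and every $x^0$ with $\|x^0\|\le\delta$, Method-II is well defined, $\|x^p\|\le\|x^0\|$, and $x^p\to x^*$. This holds for the Newton program, the Steffensen program, and the Chord program with any outward steps of length at most $\delta$.

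Every solution is a stationary point of Method-II, so isolatedness is also necessary for local convergence.

**Proof:** Choose $0<\kappa<k_{\min}$ such that

$$\beta:=\frac{(1+\rho)\max\{r,\omega\}}{2\kappa}<1,$$

and take $\delta$ from Lemma 6 with $K=\infty$.

**Part I:** The iterates are defined and bounded.

For $|t|\le M$ we have $(\rho M\mp t)_+\le\frac{1+\rho}{2}(M\mp t)$. Hence (4.2) gives, for $|t|,\|z\|\le M\le\delta$ and $\theta\in\{r,\omega\}$,

$$(1-\beta)t-\beta M\ \le\ t-\theta\Delta\ \le\ (1-\beta)t+\beta M. \tag{5.1}$$

By induction along a sweep, all the numbers $y_m$ and $x^{i,p}_m$ have modulus at most $\|x^{s_i(p)}\|$. As in Theorem 1, it follows that $\|x^p\|\le\|x^0\|$ for all $p$.

Now put $M=\limsup_p\|x^p\|$, and suppose that $M>0$. By symmetry we may assume that

$$P=\{m:\ \limsup_p x^p_m=M\}$$

is nonempty.

**Part II:** For every $m\in P$ there are $i$ and $\bar z$ with

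$$\varphi^{(i)}_m(M,\bar z)=0,\qquad\|\bar z\|\le M, \tag{5.2}$$

where $\bar z$ is a limit of arguments used by the method at times tending to infinity.

Consider the values $x^{i,p}_m$ with $i\in J(p)$ and $m\in J_i$. Their upper limit is at least $M$ by Lemma 1. It is at most $M$ by Part I and property (c) of the schedule. So for a fixed $i$ there is a subsequence along which

$$x^{i,p}_m=t-\omega\Delta\to M,\qquad(t,z)\to(\bar t,\bar z),\qquad|\bar t|,\|\bar z\|\le M .$$

Apply (5.1) with the bound $\|x^{s_i(p)}\|$ and pass to the limit. This gives $M\le(1-\beta)\bar t+\beta M$. Hence $\bar t=M$, and therefore $\Delta\to0$. Since $H\le L$, we have $|\varphi(t,z)|\le L|\Delta|$, and (5.2) follows.

**Part III:** The relations (5.2) contradict isolatedness.

If $\rho<1$, then (B) and Lemma 2(ii) give $\varphi(M,\bar z)\ge\varphi((1-\rho)M,0)>0$, contrary to (5.2).

Let $\rho=1$. Choose $M'\in[0,M)$ with

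$$M'\ge(1-\beta)\limsup_p x^p_j+\beta M\qquad\text{for all }j\notin P .$$

Define $u$ by $u_j=M$ for $j\in P$ and $u_j=M'$ otherwise. A component of $\bar z$ with index $j\notin P$ is a limit of values $x^{s_i(p)}_j$ or of values $y_j$. In the first case it is at most $\limsup_p x_j^p\le M'$. In the second it is at most $M'$ by (5.1). Thus $\bar z\le z(u)$ componentwise, and the sign condition gives

$$F_m(u)=\varphi(M,z(u))\le\varphi(M,\bar z)=0\qquad(m\in P).$$

Let $0<\eta\le(M-M')/2$ and $w\in\Phi(P,\eta)$. For $m\in P$ we have $\|u-w\|=M-\eta=u_m-w_m$. By (3.1) and (B),

$$0\le F_m(w)\le F_m(u)\le0 .$$

Lemma 2(i) now provides a solution of norm $\eta$ for every small $\eta$. This contradiction shows that $M=0$. ∎

With the standard choice, Theorem 2 applies to every isolated solution of the network equations

$$\sum_{j\ne m}g_{mj}(x_m-x_j)+g_m(x_m)=0,\qquad m=1,\dots,n,$$

where the functions $g_{mj}$ and $g_m$ are nondecreasing, locally Lipschitz and tame. An instance is the Dirichlet problem for the $q$-Laplacian, $q>2$, on a finite connected graph with nonempty boundary. Its Jacobian has a zero row wherever the solution agrees with all its neighbouring values.

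## 6. Sharpness of the Conditions

All examples use the standard choice with $\alpha=n$ and $J_i=\{i\}$. The schedule is synchronous unless stated otherwise.

**Example 1** (the bound on $\omega$ and the rate). Let $k>0$, $0<\rho<1$, $g(u)=|u|^k\operatorname{sgn}u$, and

$$F(x)=\bigl(g(x_1+\rho x_2),\ g(x_2+\rho x_1)\bigr)^T. \tag{6.1}$$

All multiplicities equal $k$. If $u$ is the argument of $g$, the Newton correction is $u/k$. The iteration is therefore linear, with eigenvalues $1-\omega(1\pm\rho)/k$. Its spectral radius is exactly $\sigma$, and convergence fails for $\omega\ge2k/(1+\rho)$.

For $k\ge1$ the Steffensen correction is $(1+o(1))u/k$. So for $\omega>2k/(1+\rho)$ the origin repels along the line $x_1=x_2$. For $k<1$ the correction has modulus $(1+o(1))|u|^{k(2-k)}$, and the origin repels along this line for every $\omega>0$. Thus (L) cannot be dropped for the Steffensen program.

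**Example 2** (Newton's method for the whole system, and dominance). Let

$$F_1=x_1^5-3x_1^3x_2^2+6x_1x_2^4,\qquad F_2=x_1^2x_2^5+3x_2^7 .$$

The only solution is $0$. We have $|24t-6t^3|\le10(5t^4-9t^2+6)$ for all $t$. Indeed, for $|t|\le2$ the left side is at most $32/\sqrt3$ and the right side is at least $19.5$. For $|t|\ge2$ the left side is at most $3t^4$ and the right side is at least $27t^4$. Together with $5x_1^2+21x_2^2\ge2\sqrt{105}\,|x_1x_2|$, this gives

$$|\partial_2F_1|\le10\,\partial_1F_1,\qquad|\partial_1F_2|\le\partial_2F_2/\sqrt{105}.$$

So (B) holds with $\rho^2=10/\sqrt{105}<1$, after scaling by $V=\operatorname{diag}(10,\rho)$. Theorem 1 applies, with multiplicities $5$ and $7$. On the other hand,

$$F(s,s)=\begin{pmatrix}4s^5\\4s^7\end{pmatrix},\qquad F'(s,s)=\begin{pmatrix}2s^4&18s^4\\2s^6&26s^6\end{pmatrix}.$$

Newton's method maps $(s,s)$ to $(-s,s)$ and, by parity, back again, for every $s\ne0$.

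Now keep $F_1$ but put $F_2(x_1,x_2)=F_1(x_2,x_1)$. Each $F_m$ is strictly increasing in $x_m$ and vanishes only for $x_m=0$. With $\omega=1$, Method-I reaches the solution in one step, while the Newton program cycles between $(s,s)$ and $(-s,-s)$. Hence (B) cannot be replaced by convergence of Method-I.

**Example 3** (tameness). Let $n=1$, $c>0$, $0<a<1/\sqrt2$, and $F(x)=cx(1+a\sin\vartheta)$, where $\vartheta=\log|x|$ and $F(0)=0$. This function is increasing and bi-Lipschitz. For the Newton program,

$$\frac\Delta x=\frac{1+a\sin\vartheta}{1+a\sin\vartheta+a\cos\vartheta}.$$

The ratio equals $1$ at $\vartheta=\pi/2$. Given $\omega\in(0,2)$, it exceeds $2/\omega$ at $\vartheta=5\pi/4$ if $a$ is close to $1/\sqrt2$. By continuity and periodicity there are cycles $x\leftrightarrow-x$ arbitrarily near $0$. The Steffensen ratio is also a continuous periodic function of $\vartheta$, and it tends to the Newton ratio as $c\to0$. So that program has such cycles too, for small $c$.

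**Example 4** (outward steps). In (6.1) take $\rho=1/2$ and $g(u)=\min\{u,4u\}$, and let $\omega=1$. By Theorem 1 the Steffensen program for $F$ converges locally. The Steffensen program for $-F$ is the Chord program for $F$ with the inward step $h=-\psi(x_m)$. At $(t,t)$ its divisor is $1$ for $t>0$ and $7/4$ for $t<0$. Thus

$$t\mapsto-t/2\quad(t>0),\qquad t\mapsto-17t/7\quad(t<0).$$

Two steps multiply $t$ by $17/14$, and the iteration diverges.

**Example 5** (the case $\rho=1$). Let $\mu$ be the median of $0,x_1,x_2$, and let

$$F=(x_1-x_2+\mu,\ x_2-x_1+\mu)^T .$$

The linear pieces of $F_1$ are $x_1-x_2$, $2x_1-x_2$ and $x_1$, and $F_1=0$ exactly when $x_1=x_2/2$. So Theorem 2 applies, with $k_{\min}=1$. At the excluded value $\omega=1$, both the Newton and the Steffensen program cycle between $(s,-s)$ and $(-s,s)$.

The sign condition cannot be dropped either. Take $F=(x_1-x_2,\ x_1+x_2)^T$, $0<\omega<1$ and $x^0=(1,1)$. Let the processors take turns, the $l$-th turn consisting of $N_l$ steps without delay. At the end of that turn, the modulus of the active component is at least that of the other minus $2(1-\omega)^{N_l}$. If $\sum_l2(1-\omega)^{N_l}<1$, the iterates do not tend to $0$.

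Three remarks complete the discussion.

**Remark I:** Tameness is unnecessary for a row function which is continuously differentiable with $\partial_t\varphi(0,0)>0$. Its multiplicities are $1$, and Lemma 5 follows from (4.1) and continuity of the derivative. Suppose that the hypotheses of [1, Theorem 2] hold, that $D$ is positive, and that the derivatives of $f^{(i)}(x;y)$ with respect to $x$ have zero diagonal at $(x^*;x^*)$. Then (B) holds after scaling, for every $\rho\in(\varrho(|D|^{-1}|B|),1)$. In this situation (4.4) recovers the range (1.2).

**Remark II:** Lemma 6 is proved row by row, so the parameters may depend on the row. Suppose, in Theorem 1, that the two multiplicities of each row function have a common value $k$, and use $r=\omega=k$ in that row. The same proof then gives (4.6) for every $\sigma'\in(\rho,1)$, however large the multiplicities are.

**Remark III:** The radius $\delta$ is independent of the schedule and of the weights, but curve selection does not give its value. We do not claim that the range of $r$ in (4.4) is maximal.
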